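# Coupons Are Approximately Optimal in Online Advertising Markets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A platform can try to earn more from an ad auction by giving advertisers coupons while leaving the auction rules alone. Shen, Tang, Wang, Xu and Yang proposed this approach and supported it with experiments. We prove that it comes within a constant factor of the best possible mechanism, for bidders whose valuations are subadditive over independent ad slots.

Firstly, with three or more bidders, one fixed set of coupons earns a constant fraction of the optimal revenue in the VCG auction and in every equilibrium of simultaneous first-price auctions. No reserve price or entry fee is imposed. Secondly, coupons and one common floor price give such a guarantee in every no-overbidding equilibrium of simultaneous second-price auctions, which answers a question of Cai, Chen and Wu. Finally, in large markets with XOS bidders, coupons extract almost the entire social surplus.

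## KEYWORDS

Coupon; Revenue maximization; VCG auction; Simultaneous auctions

## 1 INTRODUCTION

Most online ads are sold through a few standard formats, such as second-price, first-price and VCG auctions. These formats can lose a great deal of revenue. The usual remedies change the rules: the seller withholds slots, charges for entry, or approaches advertisers one at a time with personal prices.

Shen et al. [23] suggested a gentler remedy. The platform keeps its second-price auction and offers each advertiser a coupon, which reduces her bill if she wins. An advertiser with a coupon bids more, and so her competitors pay more. They showed that optimizing coupons on data is NP-hard and gave heuristics that perform well against reserve prices and boosts. They later studied coupons in the VCG auction [24].

This leaves a basic question: *how much revenue does a platform give up by using nothing but coupons?* One may expect the loss to be unbounded. A coupon only lowers its holder's bill, it is fixed before the bids arrive, and it cannot keep a slot off the market. Indeed, with two bidders coupons can be worthless.

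We show that a third bidder changes the answer. Two bidders, called *anchors*, receive a large discount on every slot, and their competition raises all prices by that amount. Any other bidder then experiences the shortfall in her own coupon as a surcharge. The difficulty is that the anchors have private values and pay no surcharge, so they may take the slots on which we hoped to collect one. We choose the surcharges so that most of the revenue lost in this way is matched, up to a constant factor, by higher prices.

The paper makes the following contributions:

- For $n\ge3$ subadditive bidders, we construct coupons with which the VCG auction earns a constant fraction of the optimal Bayesian revenue. Each coupon is a per-slot discount less a deductible (Theorem 5.1(a));
- We show that the same coupons work in every equilibrium of simultaneous first-price auctions, up to an error that vanishes with the bid increment (Theorem 5.1(a));
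- We prove the analogous result for simultaneous second-price auctions with a single floor price (Theorem 5.1(b));
- We give a much better constant for one slot, a $1-\epsilon$ guarantee for large markets, and a polynomial sample bound for learning coupons (Sections 4 and 6).

### 1.1 Additional related works

Favoring some bidders to strengthen competition is an old idea in single-item auctions [19, 20]. VCG with coupons is a special case of the virtual valuations auctions of Likhodedov and Sandholm [18], who proved logarithmic guarantees in special settings. Such auctions are now commonly trained from data [11].

Specially designed mechanisms give constant approximations for one subadditive buyer [22] and for many XOS buyers [7]. For many subadditive buyers, sequential two-part tariffs give an $O(\log\log m)$ approximation, where $m$ is the number of items [12]. To our knowledge, no constant guarantee for discounts alone was known, even for additive bidders.

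The closest work is by Cai, Chen and Wu [5]. They obtain a factor of 231 for subadditive bidders from simultaneous first-price auctions with personalized reserves or entry fees. Their fees are paid up front and are tailored to one given equilibrium. They ask whether some variant of simultaneous second-price auctions is approximately optimal. Our constant is much larger than theirs, but our coupons work in all equilibria at once, and we also cover dominant strategies and second-price auctions.

Our proofs use the core–tail decomposition [2, 17], the ex-ante relaxation [7, 9], the discounted menus of [22], and the symmetry and bid-trimming arguments of Feldman et al. [14]. Lemma 5.5 is a variant of Feige's rounding [13], with a proof in the spirit of the random scores of Correa and Cristi [10]. We prove each of these tools in the form we need.

## 2 PRELIMINARIES

There is a set $N$ of $n$ bidders and a set $M=\{1,\dots,m\}$ of slots. Bidder $i$ has a private type $t_i=(t_{ij})_{j\in M}$. All the $t_{ij}$ are independent and have finite support.

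Her value for a bundle $S$ is $v_i(S)$, with $v_i(\emptyset)=0$. Valuations are *subadditive over independent slots* [22]: $v_i$ is monotone, $v_i(S\cup S')\le v_i(S)+v_i(S')$, and $v_i(S)$ depends only on $(t_{ij})_{j\in S}$. We write $V_{ij}=v_i(\{j\})$. For a vector $x$, we write $x(S)=\sum_{j\in S}x_j$.

The benchmark $OPT$ is the optimal expected revenue of a randomized, Bayesian incentive compatible, interim individually rational mechanism. Such a mechanism may leave slots unsold.

### 2.1 Auctions with coupons

A coupon for bidder $i$ consists of discounts $c_{ij}\ge0$ and a deductible $d_i\ge0$. If she wins $S$, her bill is reduced by
$$c_i(S)=\Big(\sum_{j\in S}c_{ij}-d_i\Big)^+.$$
For $m=1$ this is the coupon of [23]. We use $S_i$ for the bundle that $i$ wins, and $Rev$ for the expected revenue *after* all coupons are paid. We consider three formats.

*The VCG auction.* Bidders report monotone set functions. The auction picks a partition of all slots that maximizes the reported welfare, breaking ties by a fixed order. It charges each bidder the reported loss that she causes the others. For $m=1$ this is the second-price auction.

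*Simultaneous first-price auctions (FP).* Bidder $i$ bids $b_{ij}\ge 0$ on each slot $j$. Each slot goes to its highest bidder at her bid.

*Simultaneous second-price auctions with floor $C$ (SP).* Each slot goes to its highest bidder if her bid is at least $C$. Its price is the larger of $C$ and the second highest bid. Bidders are restricted to bids that satisfy *no overbidding*:
$$\sum_{j\in S}(b_{ij}-c_{ij})\le v_i(S)\quad\text{for all }S\subseteq M.\tag{1}$$
An equilibrium of the unrestricted game that satisfies (1) is also an equilibrium of this game, so it is covered too.

### 2.2 Equilibria

In FP and SP, bids are multiples of an arbitrarily small increment $h>0$, and ties are broken by a fixed order of the bidders. An equilibrium means a mixed Bayes–Nash equilibrium. Equilibria exist by Nash's theorem: SP is a finite game, and in FP a bidder never gains by exceeding the first permitted bid above $V_{ij}+c_{ij}$.

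## 3 THEORETICAL ANALYSIS

In this section we describe how bidders respond to coupons and how discounts turn into surcharges.

### 3.1 Dominant bidding strategies

**Proposition 3.1** (cf. [23, 24]). *In the VCG auction with coupons, reporting $v_i+c_i$ is a dominant strategy.*

*Proof.* The utility of bidder $i$ equals that of a bidder with valuation $v_i+c_i$ in the ordinary VCG auction, which is truthful. □

We always evaluate VCG at these reports.

### 3.2 Properties of anchored coupons

Let $G\subseteq N$. A *surcharge* for $i\in G$ is given by numbers $r_{ij},d_i\ge0$, through
$$p_i(\emptyset)=0,\qquad p_i(S)=d_i+\sum_{j\in S}r_{ij}\quad(S\ne\emptyset).$$
Bidders outside $G$ have $r_{ij}=d_i=0$. Choose a positive multiple $C$ of $h$ with $C\ge r_{ij}+d_i$ for all $i,j$. Give bidder $i$ the discounts $c_{ij}=C-r_{ij}$ and the deductible $d_i$. Then
$$c_i(S)=C|S|-p_i(S).\tag{2}$$

In VCG and FP we take $G=N\setminus\{a,b\}$ for two anchors $a,b$, and call the coupons *anchored*. In SP we take $G=N$ and use $C$ as the floor. Let $w_i=v_i-p_i$.

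**Lemma 3.2.** *In VCG with anchored coupons, bidder $i$ makes a net payment of $p_i(S_i)+X_i$ with $X_i\ge0$. If $(B_i)_{i\in G}$ are disjoint bundles that avoid $S_b$, then*
$$X_a\ge\sum_{i\in G}\big(w_i(B_i)-w_i(S_i)\big).$$
*The same holds with $a$ and $b$ exchanged.*

*Proof.* By (2), every partition $B$ of $M$ has reported welfare $Cm+\sum_kw_k(B_k)$. Hence $i$ is charged $C|S_i|+X_i$, where
$$X_i=\max_B\sum_{k\ne i}w_k(B_k)-\sum_{k\ne i}w_k(S_k)$$
and $B$ ranges over partitions of $M$ among $N\setminus\{i\}$. Subtracting her coupon leaves $p_i(S_i)+X_i$.

The functions $w_a=v_a$ and $w_b=v_b$ are monotone. Handing $S_i$ to an anchor other than $i$ therefore shows $X_i\ge0$. For the last claim, give $B_i$ to each $i\in G$ and give everything else, which includes $S_b$, to $b$. □

**Lemma 3.3.** *In every equilibrium of FP with anchored coupons, the price $P_j$ of each slot is at least $C-2h$ almost surely.*

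*Proof.* Let $\ell$ be the least value that $P_j$ takes with positive probability, and suppose $\ell<C-2h$. Given $P_j=\ell$, one of the anchors, say $a$, wins $j$ with probability at most $1/2$. Let her raise her bid on $j$ to $\ell+h$ whenever it is at most $\ell$.

An extra slot is worth at least $C$ to her. When $P_j>\ell$, the change only raises a losing bid and cannot hurt her. Given $P_j=\ell$, her expected gain is at least $\frac12(C-\ell-h)-\frac12h>0$. This contradicts equilibrium. □

## 4 THE SINGLE-SLOT CASE

We begin with the setting of [23], where $m=1$ and both $v_i$ and $c_i$ are numbers.

### 4.1 Impossibility results

Three features of our construction cannot be avoided in general.

**Proposition 4.1.**

1. *With two bidders, the second-price auction can have $Rev\le0$ for all coupons although $OPT>0$.*
2. *For every $H\ge1$ and $n\ge3$, there is an instance with $OPT=1$ in which the second-price auction has $Rev\le\max_ic_i/H$.*
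3. *Without a floor, SP can have an equilibrium with $Rev\le 0$ for every choice of coupons although $OPT=1$.*

*Proof.* (1) Let $v_1$ be uniform on $\{0,1\}$ and let $v_2=0$, so $OPT=1/2$. The revenue is $-|c_1-c_2|$ when $v_1=0$ and at most $|c_1-c_2|$ when $v_1=1$.

(2) Let $v_1=H$ with probability $1/H$, and let all values be zero otherwise. A winner with value zero makes a net payment of at most zero. Bidder 1 never pays more than $\max_ic_i$.

(3) Let all values be 1. Among the bidders whose largest permitted bid is highest, let the first in the tie-breaking order submit that bid. Let all others bid zero. This is an equilibrium with price zero. □

### 4.2 Solution for the single-slot case

**Theorem 4.2.** *For $n\ge3$, there are coupons with which the second-price auction has $Rev\ge\frac12(1-\frac1e)(1-\frac2n)\,OPT$.*

*Proof.* Some sequential posted prices $s_i$ earn at least $(1-1/e)OPT$ [8, 25]. Thus $\mathbb E\max_is_i\mathbf 1[v_i\ge s_i]\ge(1-1/e)OPT$.

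Use anchored coupons with surcharges $s_i/2$, and suppose that some $i\in G$ has $v_i\ge s_i$. If $i$ wins, she pays at least $s_i/2$. If another bidder $k$ wins, then $X_k\ge v_i-s_i/2\ge s_i/2$. So the revenue is always at least $\frac12\max_{i\in G}s_i\mathbf 1[v_i\ge s_i]$. A uniformly random pair of anchors misses any given bidder with probability $1-2/n$, so some pair attains the bound. □

## 5 THE GENERAL CASE

We now turn to many slots and prove the main result. The constant has not been optimized.

**Theorem 5.1.** *Let the valuations be subadditive over independent slots.*

*(a) If $n\ge3$, there is one coupon profile with which the VCG auction has*
$$Rev\ge\Big(1-\frac2n\Big)\frac{OPT}{10^4},$$
*and every equilibrium of FP has revenue at least this bound minus $3hm$.*

*(b) For every $n\ge1$, there are a coupon profile and a floor with which every equilibrium of SP has $Rev\ge OPT/10^4-3hm$.*

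Deductibles are necessary here. Without them, VCG sells the slots separately to additive bidders. Separate sales can lose a factor $\Omega(\log m)$ even when only one bidder has nonzero values [15].

### 5.1 The revenue benchmark

We bound $OPT$ by a *tail* term, which counts rare high values, and a *core* term, which counts the rest. The random coins introduced below belong to the analysis and are independent of the bidders' own randomization.

*The tail.* Consider the following linear program in variables $x_{ij}(t_{ij})\in[0,1]$:
$$\max\sum_{i,j}\mathbb E[x_{ij}V_{ij}]\quad\text{s.t.}\quad\sum_j\mathbb E x_{ij}\le\tfrac14\ \ \forall i,\qquad\sum_i\mathbb E x_{ij}\le\tfrac14\ \ \forall j.\tag{3}$$
Fix an optimal solution, and optimal multipliers $\tau_i,q_j\ge0$ for the two families of constraints. Put $j$ in the *tail set* $T_i$ with probability $x_{ij}(t_{ij})$, using independent coins. The events $\{j\in T_i\}$ are then mutually independent. By complementary slackness,
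$$V_{ij}\ge\tau_i+q_j\ \text{ if }j\in T_i,\qquad V_{ij}\le\tau_i+q_j\ \text{ if }j\notin T_i.\tag{4}$$

Define
$$\rho_{ij}=\max_{s\ge0}s\Pr[j\in T_i,\,V_{ij}\ge s],\qquad\gamma_i=\sum_j\rho_{ij},\qquad\Gamma=\sum_i\gamma_i.$$
By (4), we can choose a maximizer $s_{ij}\ge\tau_i+q_j$, and $\rho_{ij}\ge(\tau_i+q_j)\Pr[j\in T_i]$. A constraint with a positive multiplier is tight, so summing gives
$$\tau(N)+q(M)\le4\Gamma.\tag{5}$$

*The core.* Let each bidder request a random bundle $\hat A_i$ that depends on her own type. Consider the linear program
$$\Lambda=\max\sum_i\mathbb E[v_i(\hat A_i)\mid T_i=\emptyset]\quad\text{s.t.}\quad\sum_i\Pr[j\in\hat A_i\mid T_i=\emptyset]\le1\ \ \forall j.\tag{6}$$
By duality, there are $Q_j\ge0$ with
$$\Lambda=Q(M)+\sum_i\mathbb E\big[\max_S(v_i(S)-Q(S))\mid T_i=\emptyset\big].$$
Set
$$z_j=Q_j+q_j,\qquad f_i=\max_{S\subseteq M\setminus T_i}\big(v_i(S)-z(S)\big),\qquad\mu_i=\tau_i+\mathbb Ef_i.$$

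Redraw each coordinate $j\in T_i$ conditionally on $j\notin T_i$. This produces the law of $t_i$ given $T_i=\emptyset$, and it leaves $v_i$ unchanged on subsets of $M\setminus T_i$. Hence $\mathbb Ef_i$ is at most the $i$-th expectation in the dual formula. With (5), we get
$$z(M)+\mu(N)\le\Lambda+4\Gamma.\tag{7}$$

Since $\Pr[T_i=\emptyset]\ge3/4$, an independent coin selects a subevent of $\{T_i=\emptyset\}$ of probability exactly $3/4$. Let $A_i$ be the optimal request $\hat A_i$ on this subevent, and let $A_i=\emptyset$ otherwise. Then
$$\sum_i\mathbb Ev_i(A_i)=\tfrac34\Lambda,\qquad\sum_i\Pr[j\in A_i]\le\tfrac34\ \ \forall j.\tag{8}$$
We call $(t_i,T_i,A_i)$ the *data* of bidder $i$. Different bidders have independent data. Finally, define
$$\kappa_i=\mathbb E\Big[\frac{v_i(A_i)}4-\frac{z(A_i)}{100}\Big]-0.12\,\mu_i,\qquad K=\sum_i\kappa_i.$$

**Lemma 5.2.** $OPT\le30K+29\Gamma$.

*Proof.* Fix a mechanism and a bidder $i$. Each report gives her an *option* $(L,\pi)$, consisting of a lottery over bundles and an expected payment. We add the null option $(\emptyset,0)$ and extend set functions to lotteries by expectation.

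Call an option *expensive* if $\pi\ge4z(L)$. The null option is expensive, and expensive options have $\pi\ge0$. Each slot is allocated at most once, so the options that are not expensive bring in at most $4z(M)$ over all bidders.

If $T_i\ne\emptyset$, let $j^*$ be the first slot of $T_i$ with the largest $V_{ij}$, and put
$$\varphi(S)=V_{ij^*}\mathbf 1[j^*\in S],\qquad O_i=\sum_{j\in T_i\setminus\{j^*\}}V_{ij}.$$
If $T_i=\emptyset$, let both be zero. Monotonicity and subadditivity give
$$\varphi(S)\le v_i(S)\le\varphi(S)+O_i+f_i+z(S).$$

Let $(L',\pi')$ be an expensive option that maximizes $4\varphi(L')-\pi'$. Choose it as a function of $\varphi$, and let it be null if $\varphi=0$. Suppose that the bidder's own option $(L,\pi)$ is expensive. She weakly prefers it to $(L',\pi')$, so
$$\varphi(L)+O_i+f_i+\tfrac14\pi-\pi\ \ge\ \varphi(L')-\pi'\ \ge\ \varphi(L)+\tfrac14(\pi'-\pi)-\pi'.$$
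Therefore $\pi\le2f_i+2O_i+\frac32\pi'$.

For fixed $j$, the quantity $\pi'\mathbf 1[j^*=j]$ is paid by a single-item buyer of value $4V_{ij}\mathbf 1[j^*=j]$ who chooses among the expensive options. A posted price is optimal for one buyer and one item [21], so this quantity has mean at most $4\rho_{ij}$. Thus $\mathbb E\pi'\le4\gamma_i$.

A slot $j\in T_i$ contributes to $O_i$ only if another slot $k\in T_i$ has $V_{ik}\ge V_{ij}$. Given $V_{ij}$ and $j\in T_i$, independence and a union bound show that its expected contribution is at most $\sum_k\rho_{ik}=\gamma_i$. Thus $\mathbb EO_i\le\gamma_i/4$.

Summing over bidders gives $OPT\le4z(M)+2\mu(N)+6.5\Gamma$. On the other hand, (7) and (8) give
$$K\ge\tfrac3{16}\Lambda-0.01z(M)-0.12\mu(N)\ge0.1775z(M)+0.0675\mu(N)-0.75\Gamma.$$
Hence $4z(M)+2\mu(N)\le30K+22.5\Gamma$. □

The next lemma uses the stopping argument of Hoffmann-Jørgensen [16].

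**Lemma 5.3.** *The excess $g_i=(f_i-4\mu_i)^+$ satisfies $\mathbb Eg_i\le\mu_i/50$.*

*Proof.* For $J\subseteq M$, let $f(J)=\max_{S\subseteq J\setminus T_i}(v_i(S)-z(S))$. This function is monotone, is subadditive on disjoint sets, and depends only on the types and coins of the slots in $J$. By (4), $f(\{j\})\le\tau_i$.

Fix $s\ge0$. If $f_i>s$, let $\nu$ be the first index with $f(\{1,\dots,\nu\})>s$. Then $f_i-s\le\tau_i+f(\{\nu+1,\dots,m\})$. The event $\{\nu=j\}$ is independent of the slots after $j$. So $\psi(s)=\mathbb E(f_i-s)^+$ satisfies
$$\psi(s)\le\mu_i\Pr[f_i>s]=-\mu_i\psi'(s)$$
for almost every $s$. If $\mu_i>0$, integration gives $\psi(4\mu_i)\le e^{-4}\psi(0)\le\mu_i/50$. If $\mu_i=0$, then $f_i=0$. □

### 5.2 Algorithm for the general case

**Algorithm 1** Coupon design in the general case

1. Solve Programs (3) and (6), and compute $s_{ij},z_j,\mu_i,\gamma_i,\kappa_i$.
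2. If $\Gamma/110\ge K/200$, take the *tail surcharges* $r_{ij}=s_{ij}/8$, $d_i=0$, and the scores $\sigma_i=\gamma_i/110$.
3. Otherwise, take the *core surcharges* $r_{ij}=z_j/100$, $d_i=\mu_i/25$, and the scores $\sigma_i=\kappa_i/200$.
4. For VCG and FP, make the two bidders with the lowest scores anchors and remove their surcharges. For SP, let $G=N$.
5. Output the coupons (2).

By Lemma 5.2,
$$OPT\le(30\cdot200+29\cdot110)\,\sigma(N)\le10^4\sigma(N).$$
With anchors, we have $\sigma(G)\ge(1-2/n)\sigma(N)$. *To prove Theorem 5.1, it therefore suffices to show that $Rev\ge\sigma(G)$ in VCG and that $Rev\ge\sigma(G)-3hm$ in FP and SP.*

Both choices tie a bidder's surcharge to the value she receives outside her tail set. For $i\in G$ and every $S$, (4) and the definition of $f_i$ give
$$v_i(S\setminus T_i)\le8p_i(S\setminus T_i)\qquad\text{for tail surcharges},\tag{9}$$
$$v_i(S\setminus T_i)\le100p_i(S)+g_i\qquad\text{for core surcharges}.\tag{10}$$

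The following lemma is used for all three formats.

**Lemma 5.4.** *Let $H\in\mathbb R^M$ and $T\subseteq M$ be jointly distributed, where $T$ contains each slot independently with probability at most $1/4$. Let $H'$ be a copy of $H$ that is independent of $(H,T)$. For every fixed monotone subadditive $v$ and bundle $A$,*
$$\mathbb E\,v\big(\{j\in A\setminus T:H'_j\ge H_j\}\big)\ge v(A)/4.$$

*Proof.* Extend $H'$ to an independent copy $(H',T')$ of $(H,T)$. Exchanging the two pairs gives a second set with the same distribution as the one in the statement. The two sets together cover $A\setminus(T\cup T')$.

This last set contains each slot of $A$ independently with probability at least $1/2$. Its expected value is thus at least that of a uniformly random subset of $A$. The latter is at least $v(A)/2$, because a uniform subset and its complement are identically distributed. □

### 5.3 The VCG auction

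We first turn the requests $A_i$ into disjoint bundles that avoid all tail sets.

**Lemma 5.5.** *There are random disjoint bundles $D_i\subseteq A_i\setminus\bigcup_kT_k$ with $\mathbb Ev_i(D_i)\ge\mathbb Ev_i(A_i)/4$ for all $i$.*

*Proof.* Consider the tree of finite words over $N$. Its root carries the real data of all bidders, and every other node carries an independent copy. Write $A_k(u)$ for the request of bidder $k$ at node $u$.

Let $H_j(u)$ be the largest length of a word $k_1\cdots k_\ell$ such that $j\in A_{k_s}(uk_1\cdots k_{s-1})$ for all $s\le\ell$. By (8), the expected number of such words of length $\ell$ is at most $(3/4)^\ell$. So $H_j(u)$ is finite almost surely, and
$$H_j(u)=\max\big(\{0\}\cup\{1+H_j(uk):j\in A_k(u)\}\big).$$
Let $D_i$ consist of the slots $j\in A_i\setminus\bigcup_kT_k$ such that $H_j(i)>H_j(k)$ for every $k\ne i$ with $j\in A_k$. These bundles are disjoint.

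Fix $i$. Redraw her data at the root, and redraw the whole subtree at node $i$. In the new tree, let $\tilde H$ be the root's vector and let $\tilde T$ be the union of the root's tail sets. The pair $(\tilde H,\tilde T)$, the original vector $H(i)$ and the real data of $i$ are independent. Moreover, $H(i)$ has the same law as $\tilde H$.

If $j\in A_i\setminus\tilde T$ and $H_j(i)\ge\tilde H_j$, then $j\in D_i$. This follows from the recursion and the fact that $A_i\ne\emptyset$ implies $T_i=\emptyset$. Now apply Lemma 5.4 conditionally on the real data of $i$. □

**Lemma 5.6.** *In the VCG auction, $Rev\ge\sigma(G)$.*

*Proof.* We apply Lemma 3.2 to bundles $B_i$ that avoid $S_b$ and to bundles $B_i'$ that avoid $S_a$. This gives
$$X_a+X_b\ge\sum_{i\in G}\big(w_i(B_i)+w_i(B_i')-2w_i(S_i)\big).\tag{11}$$
In both families, bidder $i$ keeps the tail slots that she won. Their possibly huge value cancels, since
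$$w_i(S_i\cap T_i)-w_i(S_i)\ge-v_i(S_i\setminus T_i).\tag{12}$$

*Core surcharges.* If $T_i\ne\emptyset$, let $B_i=B_i'=S_i\cap T_i$. Otherwise let $B_i=D_i\setminus S_b$ and $B_i'=D_i\cap S_b$. By Lemma 5.5, each family is disjoint and avoids the required bundle. The $i$-th term of (11) is at least
$$v_i(D_i)-z(A_i)/100-2d_i-2v_i(S_i\setminus T_i).$$
For $T_i\ne\emptyset$ this follows from (12) and $D_i=\emptyset$. For $T_i=\emptyset$ it follows from subadditivity.

Now apply (10) and take expectations. Since $2d_i+2\mathbb Eg_i\le0.12\mu_i$,
$$\kappa(G)\le\mathbb E\Big[X_a+X_b+200\sum_{i\in G}p_i(S_i)\Big]\le200\,Rev.$$

*Tail surcharges.* Let $I$ be the set of pairs $(i,j)$ such that $i\in G$, $T_i=\{j\}$, $V_{ij}\ge s_{ij}$, and $j$ lies in no other tail set. By independence and (3),
$$\mathbb E\sum_{(i,j)\in I}s_{ij}\ge\gamma(G)/2.$$

Start from $B_i=B_i'=S_i\cap T_i$. For each $(i,j)\in I$ with $j\notin S_i$, both bundles are empty. Add $j$ to $B_i$ if $j\notin S_b$, and add it to $B_i'$ otherwise. The families remain admissible, and each addition contributes at least $\frac78s_{ij}$ to (11).

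For each of the other pairs in $I$, we have $\frac78s_{ij}\le7p_i(S_i)$. Together with (9) and (12), this yields
$$\tfrac78\sum_{(i,j)\in I}s_{ij}\le X_a+X_b+23\sum_{i\in G}p_i(S_i).$$
Hence $\gamma(G)\le53\,Rev\le110\,Rev$. □

### 5.4 Simultaneous auctions

Fix an equilibrium of FP or SP, and write
$$R=Rev+2hm,\qquad\Pi=\sum_{i\in G}\mathbb Ep_i(S_i).$$

**Lemma 5.7.** *We have $\Pi\le R$. Moreover, there are numbers $y_j\ge0$ such that*
$$y(M)\le R-\Pi+\sum_{i\in G}\mathbb Ev_i(S_i\setminus T_i),\tag{13}$$
*and, for every $i\in G$, type $t_i$ and bundle $A$,*
$$\mathbb E\big[v_i(S_i)+2h|S_i|\ \big|\ t_i\big]\ge v_i(A)/4-p_i(A)-y(A).\tag{14}$$

*Proof.* In both formats, a sold slot costs at least $C-2h$. By (2), the left side of (14) is therefore at least the bidder's equilibrium utility. To prove (14), it suffices to give a deviation that earns the right side. We may assume $A\ne\emptyset$.

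*FP.* Let $y_j=\mathbb E[P_j-C+2h]$, which is nonnegative by Lemma 3.3. All slots are sold, so (2) gives $y(M)+\Pi=R$. This proves $\Pi\le R$ and (13).

Let $H_j$ be the highest bid on $j$ among the bidders other than $i$. Bidder $i$ draws an independent copy $H'$ of $H$, bids $H_j'+h$ on each $j\in A$, and bids zero elsewhere. Slots won at price zero only help her. By Lemma 5.4 with $T=\emptyset$, her utility is at least
$$v_i(A)/4-p_i(A)-\sum_{j\in A}\mathbb E(H_j+h-C)^+.$$
Since $(H_j+h-C)^+\le P_j-C+2h$, we obtain (14).

*SP.* The net payment of bidder $i$ is $p_i(S_i)$ plus the amounts by which her prices exceed $C$. Thus $\Pi\le Rev$, and these amounts total $Rev-\Pi$ in expectation.

Let $U_j$ be the largest value of $(b_{kj}-C)^+$ among the bidders $k$ with $j\notin T_k$, or zero if there is no such bidder. Set $y_j=\mathbb EU_j+h$.

Suppose that $U_j>0$, and pick a bidder $k$ who attains it. If she loses $j$, the slot sells for at least $C+U_j$. The slots that she attains and wins lie in $S_k\setminus T_k$. By (1) and $c_{kj}\le C$, their values $U_j$ sum to at most $v_k(S_k\setminus T_k)$. This proves (13).

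For (14), define $H$ like $U$ but without bidder $i$, and let $T=\bigcup_{k\ne i}T_k$. Bidder $i$ draws an independent copy $H'$ of $H$ and sets $\xi_j=H'_j+h+r_{ij}$. She takes a maximal set $J\subseteq A$ with $v_i(J)\le\xi(J)$. She bids $C+H_j'+h$ on each $j\in A\setminus J$ and zero elsewhere.

By maximality and subadditivity, $\xi(S)\le v_i(S)$ for all $S\subseteq A\setminus J$. So this bid satisfies (1). It wins every slot of $Y\setminus J$, where $Y=\{j\in A\setminus T:H'_j\ge H_j\}$. Her utility is thus at least
$$v_i(Y\setminus J)-\xi(A\setminus J)-d_i\ \ge\ v_i(Y)-\xi(A)-d_i.$$
Lemma 5.4 and $H\le U$ now give (14). □

**Lemma 5.8.** *In every equilibrium of FP or SP, $Rev\ge\sigma(G)-3hm$.*

*Proof.* Given $t_i$, the outcome is independent of $T_i$ and $A_i$. So (14) also holds conditionally on all the data of bidder $i$.

*Core surcharges.* If $T_i=\emptyset$, apply (14) with $A=A_i$. If $T_i\ne\emptyset$, then $A_i=\emptyset$. Combining the two cases,
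$$\mathbb E\big[v_i(A_i)/4-p_i(A_i)-y(A_i)\big]\le\mathbb E\big[v_i(S_i\setminus T_i)+2h|S_i|\big].$$
Sum over $G$, and use (8), (13) and (10):
$$\sum_{i\in G}\mathbb E\big[v_i(A_i)/4-p_i(A_i)-2g_i\big]\le R+199\Pi+2hm\le200(Rev+3hm).$$
By Lemma 5.3, the left side is at least $\kappa(G)$.

*Tail surcharges.* By (9) and (13), $y(M)\le R+7\Pi\le8R$. Condition on data of a bidder $i\in G$ for which $T_i=\{j\}$ and $V_{ij}\ge s_{ij}$. Let $\alpha$ be her conditional probability of winning $j$. By (14) with $A=\{j\}$ and by (9),
$$(\tfrac14-\alpha)V_{ij}-\tfrac18s_{ij}\le y_j+\mathbb E\big[8p_i(S_i\setminus\{j\})+2h|S_i|\ \big|\ t_i\big].$$
It follows that
$$\tfrac18s_{ij}\le y_j+\mathbb E\big[8p_i(S_i)+2h|S_i|\ \big|\ t_i\big].$$
Indeed, if $\alpha\le1/4$, we may replace $V_{ij}$ by $s_{ij}$ and rearrange. If $\alpha>1/4$, then $\mathbb E[8p_i(S_i)\mid t_i]\ge\alpha s_{ij}$ already suffices.

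For fixed $i$, the events $\{T_i=\{j\},V_{ij}\ge s_{ij}\}$ are disjoint. Each has probability between $\frac34\Pr[j\in T_i,V_{ij}\ge s_{ij}]$ and $\Pr[j\in T_i]$. Integrating over these events, summing, and using (3), we get
$$\tfrac3{32}\gamma(G)\le\tfrac14y(M)+8\Pi+2hm\le10(Rev+3hm).$$
Hence $\gamma(G)\le110(Rev+3hm)$. □

Lemmas 5.6 and 5.8 complete the proof of Theorem 5.1.

## 6 LARGE MARKETS AND LEARNING

### 6.1 Large markets

The constant in Theorem 5.1 is a worst-case bound. When each slot is small compared with the market, coupons lose almost nothing. This parallels known results on bundling many goods [1, 6]. A valuation is *XOS* if it is a maximum of nonnegative additive functions.

**Theorem 6.1.** *Let there be $n\ge2$ XOS bidders with all $V_{ij}\le1$, and let $\bar W\ge OPT$ be the expected optimal welfare. If $0<\epsilon<1$ and $\bar W\ge1800n^3/\epsilon^4$, then there are coupons with which the VCG auction has $Rev\ge(1-\epsilon)\bar W$.*

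*Proof.* For nonempty $J\subseteq N$, let $W_J$ be the optimal welfare when only the bidders in $J$ are present. Let $\bar W_J=\mathbb EW_J$ and $\Delta=\max_J|W_J-\bar W_J|$.

Deleting slot $j$ makes $W_J$ independent of $(t_{ij})_{i\in N}$ and lowers it by an amount in $[0,1]$. By the XOS property, these amounts sum to at most $W_J$. For such self-bounding functions, Boucheron et al. [4] prove that
$$\log\mathbb Ee^{\lambda(W_J-\bar W_J)}\le(e^\lambda-\lambda-1)\bar W_J\quad\text{for all real }\lambda.$$
The right side is at most $\lambda^2\bar W$ when $|\lambda|\le1$. Jensen's inequality then gives $e^{\lambda\mathbb E\Delta}\le2^{n+1}e^{\lambda^2\bar W}$ for $0<\lambda\le1$. Taking $\lambda=\sqrt{2n/\bar W}$ yields $\mathbb E\Delta\le3\sqrt{n\bar W}$.

Choose a coordinatewise maximal $d^*\ge0$ subject to $d^*(N\setminus J)\le\bar W-\bar W_J$ for all nonempty $J$. For each $i$, the constraint of some $J_i\not\ni i$ is tight. Let $\eta=\epsilon/(2n)$. Use the deductibles $d=(1-\eta)d^*$ and a common discount $C\ge\max_id_i$ on every slot.

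The set of bidders who win something maximizes $\Psi(J)=W_J-d(J)$ over nonempty $J$, and the realized welfare is its $W_J$. The utility of bidder $i$ is $\max_J\Psi(J)-\max_{J\not\ni i}\Psi(J)$. With $\Psi_0=\bar W-d(N)$, the constraints give
$$\Psi(J)\le\Psi_0-\eta(\bar W-\bar W_J)+\Delta,\qquad\Psi(N)\ge\Psi_0-\Delta,\qquad\Psi(J_i)\ge\Psi_0-\eta\bar W-\Delta.$$

So each utility is at most $\eta\bar W+2\Delta$. The winning set $J$ satisfies $\bar W-\bar W_J\le2\Delta/\eta$, so the welfare is at least $\bar W-2\Delta/\eta-\Delta$. Revenue is welfare minus utilities. Therefore
$$Rev\ge\Big(1-\frac\epsilon2\Big)\bar W-\frac{7n}\epsilon\,\mathbb E\Delta\ge(1-\epsilon)\bar W.\qquad\square$$

### 6.2 Learning from samples

Shen et al. [23] choose coupons by maximizing empirical revenue. The method of Balcan et al. [3] shows that this rule, applied to anchored coupons, inherits our guarantee.

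**Corollary 6.2.** *Let $n\ge3$ and let all $V_{ij}\le1$. Given $\tilde O(nm^4\epsilon^{-2}\log(1/\delta))$ sampled valuation profiles, anchored coupons whose empirical VCG revenue is within $\epsilon/3$ of the best satisfy $Rev\ge(1-2/n)OPT/10^4-\epsilon$ with probability at least $1-\delta$.*

*Proof.* Fix the anchors. By Lemma 3.2 and individual rationality, the revenue on a profile lies in $[0,m]$. It depends only on the $k\le n(m+1)$ parameters $(r,d)$. It is affine on each face of the arrangement of at most $n^{2m}$ hyperplanes that compare two partitions.

Hence $\ell$ profiles with revenue thresholds admit at most $n^2\cdot O(\ell^2n^{2m})^k$ sign patterns over all choices of anchors. The pseudo-dimension is therefore $O(nm^2\log n)$. For a class with range $[0,m]$ and pseudo-dimension $D$, all means are estimated within $\epsilon/3$ from $\tilde O(m^2\epsilon^{-2}(D+\log(1/\delta)))$ samples [3]. The claim follows from Theorem 5.1(a). □

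## 7 CONCLUSION

With three or more subadditive bidders, coupons alone make the VCG auction and simultaneous first-price auctions approximately optimal. One floor price extends the result to simultaneous second-price auctions. In large XOS markets, coupons take nearly the whole surplus, so the fact that a coupon is optional gives advertisers little protection.

Our general constant is large, the anchors may receive slots that they do not value, and the learning result bounds samples but not running time. Finding the best constant, even for one slot, remains open.
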